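\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\A}{{\cal A}}
\newcommand{\s}{{\cal S}}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{{\hfill $\Box$}}
\newtheorem{thm}{{\bf Theorem}}
\newtheorem{lem}{{\bf Lemma}}

\begin{document}
\title{\bf The Reward--Budget Function of an Intermittently Observable MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal average reward of a finite constrained Markov decision process (MDP) is piecewise linear in the budgets. We ask what remains of this when the state is seen only with probability $\rho$ at each step, so that the linear program (LP) is infinite. Consider $n$ states and $J<n$ constraints with arbitrary costs. We prove that for almost every kernel, $\rho$ and reward, the optimal reward is locally affine outside a closed set of budgets of Hausdorff dimension at most $J-1$. At all other strictly feasible budgets, the infinite LP reduces exactly to one with at most $n+J$ variables, and a finite-state controller is optimal. With two actions, for almost every kernel and $\rho$, the dimension bound holds simultaneously for all rewards, all costs and all $J$. Exceptional models exist. For every $\rho$ we construct a six-state model whose reward--budget curve is an exact parabola and whose optimal policy plays the digits of the budget. Finally, we give a wireless channel for which a constraint rules out finite-state optimal control on an open set of rewards, costs and budgets.
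\end{abstract}

\section{Introduction}

Constrained Markov decision processes (MDPs) describe a controller that collects reward while keeping several average costs within given budgets. When the state is observed and the model is finite, the achievable state--action frequencies form a polytope \cite{derman,altman}. Hence the optimal reward is piecewise linear in the budgets, a finite linear program (LP) computes it, and in the recurrent case one randomization per constraint is enough \cite{ross}.

If the state is sent over a lossy link, one obtains an Intermittently Observable MDP (IOMDP). Chen and Liew \cite{chen} studied the discounted problem and bounded the error of truncating it at a finite age of information. Avrachenkov, Dhiman and Kavitha \cite{adk} introduced the constrained average-reward problem and studied strong duality for its infinite LP. They solved a truncated LP for a wireless example, and for each observation probability their tables contain exactly one fractional entry, as for a finite MDP. This suggests a question. \emph{Is the reward--budget function of an IOMDP still made of flat pieces, each coming from an exact finite LP, or can lost observations make it curved?}

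The general results that we know for partially observed models concern approximation. Finite memory is $\varepsilon$-optimal for the average reward \cite{csz}, and approximating the value is EXPTIME-complete when the state is revealed with positive probability \cite{acl}. Exact finite descriptions have been obtained under structural hypotheses, such as finite transience \cite{sondik} or deterioration between restarts \cite{apz}. These results do not determine the shape of the reward--budget function.

The closest ideas come from dynamical systems. There, optimal orbits are periodic for typical objectives in several settings \cite{huntott,contreras,gsz,hkl}, and typical piecewise contractions of the interval are asymptotically periodic \cite{npr}. A statement about typical objectives, however, does not settle a constrained problem. The Lagrange multiplier is selected precisely to create ties between policies, so the resulting objective is atypical. Section~\ref{sec_wireless} shows that it can select an aperiodic optimum for a whole interval of budgets. We therefore control \emph{all} multipliers at once.

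Specifically, we prove that in almost every model, $J$ multipliers can create at most $J$ independent ties (Theorem~\ref{thm_ties}). Outside a thin set of budgets, all of these are needed at finite ages to meet the constraints, and none is left at infinite age. This forces eventual periodicity and an exact finite LP (Theorem~\ref{thm_main}). For two actions we also show that the extreme points of the set of achievable frequencies typically have box dimension zero (Theorem~\ref{thm_two}).

The use of low entropy and transversality to limit the branching of optimal orbits appears in Gao, Shen and Zhang \cite{gsz}, where zero entropy comes from a theorem on analytic circle maps. Here it comes from a double count of ties, which was suggested by the entropy decrement argument \cite{tao} and works in any dimension. The step from no branching to periodicity is that of Morse and Hedlund \cite{mh}.

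Finally, we show that ``almost every'' cannot be removed. An IOMDP with positive transitions can have an exactly parabolic reward--budget curve (Theorem~\ref{thm_parabola}). The construction uses the classical self-affinity of the parabola; see \cite{bandt}.

\section{Constrained Finite MDP Model}

An MDP has states $\s=\{1,\dots,n\}$, actions $\A$, a kernel $P=(P_a)_{a\in\A}$, a reward $r\in\R^{\s\times\A}$, costs $c^1,\dots,c^J\in\R^{\s\times\A}$ and budgets $B\in\R^J$. The problem is
\begin{align}
\text{maximize }&\liminf_{T\to\infty}\frac1T\sum_{t<T}\E[r(s_t,a_t)],\label{eq_problem}\\
\text{subject to }&\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[c^j(s_t,a_t)]\le B_j,\ \forall j.\nonumber
\end{align}
We write $\lambda\cdot c=\sum_j\lambda_jc^j$. The following assumptions hold throughout.

\medskip
\noindent\textbf{A.1} \textit{The numbers $n=|\s|$ and $m=|\A|$ are finite and at least two.}

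\noindent\textbf{A.2} \textit{All entries of the matrices $P_a$ are positive.}
\medskip

``Almost every'' refers to Lebesgue measure, with each row of each $P_a$ ranging over the probability simplex. Thus A.2 holds for almost every kernel. It implies the recurrence assumption of \cite{adk}, and our counterexamples satisfy it too. Let $p_{\min}$ be the least entry of $P$.

\section{IOMDP Model}

At each step the state is revealed with probability $\rho\in(0,1)$, independently of everything else. The initial state is known. Put $\beta=1-\rho$. Policies may randomize and may use all past observations and actions. We denote the value of \eqref{eq_problem} over these policies by $V(B)$ and call $V$ the \emph{reward--budget function}.

A \emph{finite-state controller} has a finite memory. It draws its action and next memory from a fixed distribution that depends on the current memory and the current observation (a state or an erasure).

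\subsection{Beliefs and plans}

Beliefs are row vectors. If the last observed state is $s$ and the word $w=w_0\cdots w_{k-1}$ has been played since, the belief is $e_sP_w$, where $P_w=P_{w_0}\cdots P_{w_{k-1}}$.

A \emph{plan} is a sequence $u\in\A^{\mathbb N}$, to be played until the next observation. From belief $b$, the expected number of visits to $(i,a)$ before that observation is
\[
y(b,u)(i,a)=\sum_{k\ge0}\beta^k\,(bP_{u_0\cdots u_{k-1}})(i)\,1_{\{u_k=a\}} .
\]
The vector $\rho\,y(b,u)$ is a probability vector. From $e_s$, the next observed state is $j$ with probability
\[
q(j|s,u)=\rho\sum_{i,a}y(e_s,u)(i,a)P_a(i,j)\ \ge\ p_{\min}.
\]

A \emph{profile} $\sigma=(\sigma_s)_{s\in\s}$ assigns a plan to each observed state. Let $\nu^\sigma$ be the stationary law of $q(j|s,\sigma_s)$, and set
\[
x^\sigma=\rho\sum_s\nu^\sigma(s)\,y(e_s,\sigma_s),\qquad \X=\operatorname{conv}\{x^\sigma\}.
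\]
The map $\sigma\mapsto x^\sigma$ is continuous in the product topology. So $\X$ is compact, and each of its extreme points is some $x^\sigma$.

Given finite nonempty sets of plans $\U_s$, consider the finite LP in the variables $z(s,u)\ge0$, $u\in\U_s$:
\begin{align}
\max\ &\ip{x(z)}{r}\quad\text{subject to}\quad \ip{x(z)}{c^j}\le B_j,\ \forall j,\label{eq_lp}\\
&\sum_uz(i,u)=\sum_{s,u}z(s,u)q(i|s,u),\ \forall i,\quad \sum z=1,\label{eq_flow}
\end{align}
where $x(z)=\rho\sum_{s,u}z(s,u)y(e_s,u)$.

A solution of \eqref{eq_flow} defines a policy: on observing $s$, draw $u$ with probability proportional to $z(s,u)$. The successive pairs $(s,u)$ have stationary law $z$, so the state--action frequencies are $x(z)$. If the plans are eventually periodic, this is a finite-state controller, which stores the remaining tail of its plan. Any combination $\sum_kt_kx^{\sigma^k}\in\X$ is obtained in this way, from $z(s,u)=\sum_kt_k\nu^{\sigma^k}(s)1_{\{\sigma^k_s=u\}}$.

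For $f\in\R^{\s\times\A}$ let $v_f(b)=\max_u\ip{y(b,u)}{f}$, and let $\Opt_f(b)$ be the set of maximizers. The Bellman gaps are
\[
\Delta_f(b,a)=v_f(b)-b f(\cdot,a)-\beta v_f(bP_a)\ \ge0 .
\]
A plan is optimal exactly when all gaps along it vanish. In particular, its tails are optimal at the beliefs it reaches. For $h\in\R^n$ put $(Ph)(i,a)=\sum_jP_a(i,j)h(j)$. Define
\[
\Phi(f)=f-\rho Ph_f,\qquad h_f(s)=v_f(e_s)-v_f(e_1).
\]
The map $\Phi$ is continuous in $(P,\rho,f)$. It is $3$-Lipschitz in $f$ for the maximum norm, because $\rho v_f$ is $1$-Lipschitz.

\begin{lem}{\bf [Reduction to plans]}\label{lem_red}
\begin{enumerate}[(i)]
\item For each $r$ there is a unique $f$ with $\Phi(f)=r$, called the \emph{effective reward} of $r$. It is continuous in $(P,\rho,r)$.
\item The number $g(r):=\rho v_f(e_1)$ equals $\max_{x\in\X}\ip xr$. The point $x^\sigma$ attains the maximum if and only if $\sigma_s\in\Opt_f(e_s)$ for all $s$.
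\item Under any policy, with beliefs $b_t$,
\[
\sum_{t<T}\E[r(s_t,a_t)]=Tg(r)-\sum_{t<T}\E[\Delta_f(b_t,a_t)]+O(1).
\]
\item $V(B)=\max\{\ip xr: x\in\X,\ \ip x{c^j}\le B_j\ \forall j\}$.
\end{enumerate}
\end{lem}
\textbf{Proof} is in the Appendix. \eop

Let ${\cal D}$ be the open convex set of \emph{strictly feasible} budgets, those for which some $x\in\X$ satisfies all constraints strictly. For $B\in{\cal D}$, finite-dimensional convex duality gives
\begin{equation}\label{eq_dual}
V(B)=\min_{\lambda\ge0}\ \big(g(r-\lambda\cdot c)+\lambda\cdot B\big).
\end{equation}
The minimizers are the \emph{multipliers} at $B$. They are supergradients of $V$.

\begin{lem}{\bf [Finite memory]}\label{lem_fsc}
Let $\lambda$ be a multiplier at $B\in{\cal D}$, and let $f$ be the effective reward of $r-\lambda\cdot c$. If a finite-state controller is optimal at $B$, then each $\Opt_f(e_s)$ contains an eventually periodic plan.
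\end{lem}
\textbf{Proof} is in the Appendix. \eop

\subsection{Ties}

For $\theta=(P,\beta,f)$ let $U(\theta)=\bigcup_b\Opt_f(b)$, where $b$ ranges over the whole simplex. This set is compact and closed under the shift. Let $L_\ell(\theta)$ be the set of words of length $\ell$ that occur in its plans, and call these words \emph{admissible}. The \emph{entropy} of $\theta$ is
\[
\chi(\theta)=\lim_{\ell\to\infty}\ell^{-1}\log|L_\ell(\theta)| .
\]

A \emph{past} is a left-infinite word $p=\cdots p_{-2}p_{-1}$ over the disjoint union of $\s$ and $\A$, of one of two kinds. An \emph{infinite} past consists of actions only. A \emph{finite} past has the form $\cdots sssw$, with $s$ a state and $w$ a finite action word. The pasts form a compact space. With the convention $P_s=\one e_s$, the belief of a past is
\[
b_p=\lim_{k\to\infty}bP_{p_{-k}}\cdots P_{p_{-1}} .
\]
By A.2 the limit does not depend on $b$, and convergence is uniform and geometric. For a finite past, $b_p=e_sP_w$. We need three more definitions.
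\begin{itemize}
\item A \textbf{fork} is a triple $(p,u,u')$ of a past and two plans with $u_0\ne u_0'$.
\item A fork is a \textbf{tie} of $\theta$ if $u,u'\in\Opt_f(b_p)$ and every block of actions in $p$ is admissible.
\item A list of forks is \textbf{independent} if, for each $p$, the vectors $e_{u_0}-e_{u_0'}\in\R^\A$ of the forks with past $p$ are linearly independent. In particular, forks with distinct pasts are independent.
\end{itemize}

\begin{lem}{\bf [No tie at infinite age]}\label{lem_finite}
\begin{enumerate}[(i)]
\item For each $\ell$, $L_\ell(\theta')\subseteq L_\ell(\theta)$ for all $\theta'$ near $\theta$.
\item If $\theta$ has no tie with an infinite past, then $U(\theta)$ is a finite set of eventually periodic plans, and $U(\theta')\subseteq U(\theta)$ for all $\theta'$ near $\theta$.
\end{enumerate}
\end{lem}

The next theorem is the main technical result. Its exceptional set does not depend on $\lambda$.

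\begin{thm}{\bf [Few ties]}\label{thm_ties}
Fix $0\le J<n$ and $c^1,\dots,c^J$. Let $\Psi$ be either $\Phi$ or the identity. For almost every $(P,\rho,r)$ the following holds. Whenever
\[
r=\Psi(f)+\lambda\cdot c,\qquad \lambda\in\R^J,
\]
the triple $\theta=(P,\beta,f)$ has entropy zero and has no list of $J+1$ independent ties.
\end{thm}
\textbf{Proofs} of Lemma~\ref{lem_finite} and Theorem~\ref{thm_ties} are in the Appendix. \eop

\section{Typical Reward--Budget Functions}

Define the \emph{bend set}
\[
Z=\{B\in{\cal D}: V\text{ is affine in no neighborhood of }B\}.
\]
It is closed in ${\cal D}$. Let $F_\lambda$ be the face of $\X$ on which $r-\lambda\cdot c$ is maximized.

Call a plan \emph{simple} if it has $e^{o(\ell)}$ distinct blocks of length $\ell$. Let $N$ be the set of points $x^\sigma$ for which all $\sigma_s$ are simple. For $I\subseteq\{1,\dots,J\}$ write $c_I(x)=(\ip x{c^j})_{j\in I}$. A budget $B$ is \emph{special} if, for some nonempty $I$, the vector $B_I$ is a convex combination of at most $|I|$ points of $c_I(N)$.

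\begin{lem}{\bf [Special budgets]}\label{lem_special}
\begin{enumerate}[(i)]
\item The special budgets have Hausdorff dimension at most $J-1$.
\item Let $B\in{\cal D}$ be non-special, with multiplier $\lambda$, and suppose that all extreme points of $F_\lambda$ lie in $N$. Then $B\notin Z$ and $\dim F_\lambda\ge|\operatorname{supp}\lambda|$.
\end{enumerate}
\end{lem}
\textbf{Proof:} (i) Fix $\varepsilon>0$. Every simple plan has all its $k$-blocks in some $W\subseteq\A^k$ with $|W|\le e^{\varepsilon k}$. There are countably many pairs $(k,W)$, and each allows $O(e^{\varepsilon\ell})$ prefixes of length $\ell$.

The $\ell$-prefixes of a profile determine $y$ and $q$ up to $O(\beta^\ell)$. Since $q\ge p_{\min}$, they also determine $\nu^\sigma$ and $x^\sigma$ up to $O(\beta^\ell)$. A special budget is given by $|I|$ profiles, $|I|-1$ weights and $J-|I|$ free coordinates. So the special budgets are covered by countably many sets of upper box dimension at most $J-1+Jn\varepsilon/\log(1/\beta)$. Let $\varepsilon\to0$.

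(ii) Let $x^*$ be optimal at $B$, and let $I$ be the set of constraints tight at $x^*$. By complementary slackness, $x^*\in F_\lambda$ and $\operatorname{supp}\lambda\subseteq I$. If $I$ is empty, then $\lambda=0$ and $V$ is constant near $B$.

Otherwise let $F$ be the face of $F_\lambda$ containing $x^*$ in its relative interior. If $\dim c_I(F)<|I|$, Carath\'eodory's theorem writes $B_I$ as a convex combination of at most $|I|$ images of extreme points of $F$, so $B$ is special. Hence $\dim c_I(F)=|I|$, which gives the bound on $\dim F_\lambda$. Also, for $B'$ near $B$ there is $x'\in F$ near $x^*$ with $c_I(x')=B'_I$. It satisfies the other constraints and earns $g(r-\lambda\cdot c)+\lambda\cdot B'$. By \eqref{eq_dual} this equals $V(B')$. \eop

\subsection{Fewer constraints than states}

\begin{thm}{\bf [Flat pieces and exact finite LPs]}\label{thm_main}
Fix $1\le J<n$ and arbitrary costs $c^1,\dots,c^J$. For almost every $(P,\rho,r)$:
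\begin{enumerate}[(i)]
\item The bend set $Z$ has Hausdorff dimension at most $J-1$.
\item For every $B\in{\cal D}\setminus Z$ there are sets $\U_s$ of eventually periodic plans, with $\sum_s|\U_s|\le n+J$, such that the LP \eqref{eq_lp}--\eqref{eq_flow} has value exactly $V(B)$. In particular, a finite-state controller is optimal.
\item For every such $B$, one finite set of eventually periodic plans makes the LP exact for all data close enough to $(P,\rho,r,c,B)$.
\end{enumerate}
\end{thm}
\textbf{Proof:} Apply Theorem~\ref{thm_ties} with $\Psi=\Phi$ to each of the $2^J$ subfamilies of the costs, and discard the resulting null sets. Then, for every $\lambda$, the effective reward $f$ of $r-\lambda\cdot c$ has entropy zero, and any list of its independent ties has length at most $|\operatorname{supp}\lambda|$. All its optimal plans are simple. By Lemma~\ref{lem_red}(ii), the extreme points of $F_\lambda$ lie in $N$. Lemma~\ref{lem_special} now shows that every point of $Z$ is special, which proves (i).

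Let $B\in{\cal D}\setminus Z$. All budgets near $B$ have the same unique multiplier $\lambda=\nabla V(B)$, and some of them are non-special. So $\dim F_\lambda\ge j:=|\operatorname{supp}\lambda|$. Put
\[
\U_s=\Opt_f(e_s),\qquad k=\sum_s(|\U_s|-1).
\]

Take $d$ distinct plans in $\U_s$ and form their prefix tree. A node $w$ with $i$ children gives $i-1$ independent ties with past $\cdots ssw$, by comparing one child with each of the others. Summing over the nodes gives $d-1$ ties. Different nodes and different states have different pasts. Hence $k\le j$, and there are $k$ independent ties with finite pasts.

By Lemma~\ref{lem_red}(ii), $F_\lambda$ lies in the image under $z\mapsto x(z)$ of the solutions of \eqref{eq_flow} for these sets $\U_s$. That system has $n+k$ variables. Its rank is at least $n$, because a single profile has a unique stationary law. Therefore
\[
j\le\dim F_\lambda\le k\le j .
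\]
So there are $j$ independent ties with finite pasts. A tie with an infinite past would extend this list, and hence none exists. By Lemma~\ref{lem_finite}(ii), $U(\theta)$ is finite and its plans are eventually periodic. An optimal point lies in $F_\lambda$, which proves (ii).

For (iii), strict feasibility bounds the multipliers uniformly for nearby data. Since $g$ is continuous, their limit points minimize \eqref{eq_dual} for the original data, so they tend to $\lambda$. By Lemma~\ref{lem_red}(i) the corresponding triples $\theta'$ tend to $\theta$. Thus $U(\theta')\subseteq U(\theta)$, and the choice $\U_s=U(\theta)$ is exact. \eop

For one constraint, the setting of \cite{adk}, there is no restriction on $n\ge2$. The curve is then a union of segments apart from a set of dimension zero. On each segment, at most one observed state needs two plans and all others need one, in agreement with the tables of \cite{adk}.

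By (iii) and Fubini's theorem, the strictly feasible instances that have an exact LP over eventually periodic plans contain an open set of full measure. At rational instances in this set the value is rational, because the LP coefficients are sums of geometric series of rational matrices.

\subsection{Two actions and arbitrary objectives}

With two actions, the reward need not be typical and the number of constraints is unrestricted.

\begin{thm}{\bf [Extreme frequencies]}\label{thm_two}
Let $m=2$. For almost every $(P,\rho)$, the extreme points of $\X$ have upper box dimension zero. Moreover, for every $J\ge1$, every reward and all costs, $Z$ has Hausdorff dimension at most $J-1$.
\end{thm}
\textbf{Proof:} Let ${\cal T}\subset\R^{2n}$ be the space of rewards of the form $f(\cdot,a)=\psi-\beta P_a\psi$ with $\psi\in\R^n$. It has dimension $n$. For these rewards $\ip{y(b,u)}f=b\psi$ for every $u$. So adding an element of ${\cal T}$ to a reward, or multiplying the reward by a positive number, does not change its entropy.

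Suppose some $f\notin{\cal T}$ has positive entropy. Choose coordinate vectors $c^1,\dots,c^{n-1}$ that span a complement of ${\cal T}+\R f$. The vectors
\[
tf+f_0+\lambda\cdot c,\qquad t>0,\ f_0\in{\cal T},\ \lambda\in\R^{n-1},
\]
fill an open half-space. Each of them violates the conclusion of Theorem~\ref{thm_ties} with $\Psi$ the identity. There are finitely many choices of coordinate vectors, so by Fubini's theorem this happens only for a null set of $(P,\rho)$.

Outside that set, every $f\notin{\cal T}$ has entropy zero. Given $\varepsilon>0$, each $f$ on the unit sphere of ${\cal T}^\perp$ has $|L_k|\le e^{\varepsilon k}$ for some $k$. By Lemma~\ref{lem_finite}(i) and compactness of the sphere, the union of the sets $L_\ell$ over all $f\notin{\cal T}$ has $O(e^{\varepsilon\ell})$ words.

The set $\X$ is not a single point, as the two constant policies show. So each extreme point maximizes some $r$ that is non-constant on $\X$. The effective reward of $r$ is not in ${\cal T}$, since otherwise every profile would be optimal. Hence the extreme points lie in $N$, and they are covered by $O(e^{n\varepsilon\ell})$ balls of radius $O(\beta^\ell)$. This proves the first claim. Lemma~\ref{lem_special} gives the second. \eop

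Thus mixtures of a single list of $\varepsilon^{-o(1)}$ deterministic profiles approximate every achievable frequency vector within $\varepsilon$.

\section{A Parabolic Reward--Budget Curve}

\begin{thm}{\bf [Exact parabola]}\label{thm_parabola}
Let $\rho\in(0,1)$ and let $m>1/(1-\rho)$ be an integer. There is a model with six states, $m$ actions and one constraint, satisfying A.1--2, and there are constants $R_0$, $B_0$ and $K>0$, with the following properties.
\begin{enumerate}[(i)]
\item The least feasible budget is $B_0-K$, and
\[
V(B)=R_0-\frac{(B_0-B)^2}{K},\qquad B_0-K\le B\le B_0 .
\]
For $B\ge B_0$ we have $V(B)=R_0$.
\item A deterministic policy is optimal at every feasible budget.
\item If $(B_0-B)/K\in(0,1)$ is irrational, no finite-state controller is optimal.
\end{enumerate}
\end{thm}
\textbf{Proof:} Put $\gamma=1/m$, $\tau=\gamma/\beta<1$ and $\mu=4\tau(1-\gamma)$. The actions are $m$ equally spaced numbers from $-1$ to $1$. For a plan $u$ let
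\[
t(u)=(1-\gamma)\sum_{k\ge0}\gamma^ku_k .
\]
The number $(1+t(u))/2$ has base-$m$ digits $(m-1)(1+u_k)/2$. So $t$ maps onto $[-1,1]$, and eventually periodic plans have rational $t$.

The states are pairs $(i,\omega)$ of a type $i\in\{1,2,3\}$ and a sign $\omega=\pm1$. Under action $a$:
\begin{itemize}
\item A state of type $2$ or $3$ stays put with probability $\tau$.
\item The state $(1,\omega)$ stays put with probability $\gamma\tau$. It moves to $(2,\pm\omega)$ with probability $(1\pm a)/8$, and to $(3,\omega)$ with probability $1/4$.
\item The remaining probability, which is positive, is spread uniformly over the six states.
\end{itemize}
With $\bar a=(1-\gamma)a$, the rewards and costs are given in the first two columns below.
\[
\begin{array}{c|cc|cc}
s& r(s,a)&c(s,a)&\ip{y}{r}&\ip{y}{c}\\ \hline
(1,\omega)&-\omega\bar a^2&\omega\bar a&-\omega t^2&\omega t\\
(2,\omega)&-2\mu\omega\bar a&0&-2\mu\omega t&0\\
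(3,\omega)&0&\mu\omega\bar a&0&\mu\omega t
\end{array}
\]

We claim that the last two columns are correct for $y=y(e_s,u)$ and $t=t(u)$. The total reward is the unique bounded solution of
\[
G(s,au)=r(s,a)+\beta\sum_{s'}P_a(s,s')G(s',u),
\]
and similarly for the cost. The proposed totals are odd in $\omega$, so the uniform part of $P_a$ contributes nothing. Since $t(au)=\bar a+\gamma t(u)$, the equations for types $2$ and $3$ reduce to $\beta\tau=\gamma$. Those for type $1$ are the identities
\begin{align*}
(\bar a+\gamma t)^2&=\bar a^2+\beta\big(\gamma\tau t^2+\tfrac14\,2\mu at\big),\\
\bar a+\gamma t&=\bar a+\beta\big(\gamma\tau t+\tfrac14\,\mu t\big).
\end{align*}
This proves the claim.

Partition the states into four blocks: $\{(1,+)\}$, $\{(1,-)\}$, type $2$ and type $3$. The probability of entering a block depends only on the current block, and not on the action. The same is then true of $q$. So the block masses under $\nu^\sigma$ do not depend on $\sigma$, and by symmetry they have the form $w,w,w_2,w_3$. Set
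\[
K=\rho w,\quad R_0=\rho(w+2\mu w_2),\quad B_0=-\rho(w+\mu w_3).
\]
By the table, every profile with $t(\sigma_{(1,+)})=t$ satisfies
\begin{equation}\label{eq_par}
\ip{x^\sigma}r\le R_0-Kt^2,\qquad \ip{x^\sigma}c\ge B_0+Kt .
\end{equation}
Both are equalities if the plan at $(1,-)$ is constantly $1$ and the plans at $(2,\omega)$ and $(3,\omega)$ are constantly $-\omega$. Jensen's inequality and Lemma~\ref{lem_red}(iv) give (i) and (ii), with optimal choice $t^*=\min\{0,(B-B_0)/K\}$.

For (iii), the multiplier is $\lambda=-2t^*>0$. By \eqref{eq_par}, every profile that is optimal for $r-\lambda c$ has $t(\sigma_{(1,+)})=t^*$, which is irrational. Apply Lemmas~\ref{lem_red}(ii) and~\ref{lem_fsc}. \eop

After observing $(1,+)$, the optimal controller plays the base-$m$ digits of the rescaled budget $(1+t^*)/2$, one per step, until the next observation. For $\rho<1/2$ two actions suffice, so the exceptional sets in Theorems~\ref{thm_main} and~\ref{thm_two} are both nonempty.

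\section{Wireless Channel Application}\label{sec_wireless}

In the wireless model of \cite{adk} the kernel does not depend on the action: $P_a=P_W$. Take two actions $0$ and $1$, and write $\bar r=r(\cdot,1)-r(\cdot,0)$ and $\bar c=c(\cdot,1)-c(\cdot,0)$. Let $\pi$ be the stationary law of $P_W$.

Without a constraint, the optimal action at last observed state $s$ and age $\eta$ is given by the sign of $e_sP_W^\eta\bar r$. It is eventually constant whenever $\pi\bar r\ne0$. So for every positive $P_W$, finite memory is optimal for almost every reward. With one constraint this is false, and hence the kernel in Theorem~\ref{thm_main}(ii) cannot be fixed in advance.

\begin{thm}{\bf [Aperiodicity caused by a constraint]}\label{thm_wireless}
For
\[
P_W=\frac1{16}\begin{bmatrix}4&4&4&4\\4&7&3&2\\4&2&7&3\\4&3&2&7\end{bmatrix}
\]
there is a nonempty open set of strictly feasible data $(\rho,r,c,B)$ for which no finite-state controller is optimal.
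\end{thm}
\textbf{Proof:} Here $\pi$ is uniform, $e_1P_W=\pi$, and $(s,\eta)$ has frequency $\rho\beta^\eta/4$ under every policy. For $\eta\ge1$ we have $P_W^\eta=\one\pi+M^\eta$, where $M=P_W-\one\pi$. The matrix $M$ vanishes outside a $3\times3$ circulant block with eigenvalues $0,\zeta,\bar\zeta$, where $\zeta=(9+i\sqrt3)/32$. The angle $\vartheta=\arg\zeta$ has $2\cos2\vartheta=13/7$, which is not an algebraic integer. So $e^{i\vartheta}$ is not a root of unity.

When $\pi\bar r>0$ and $\pi\bar c>0$, put $\lambda=\pi\bar r/\pi\bar c$ and $\psi=\bar r-\lambda\bar c$, so that $\pi\psi=0$. A profile is optimal for $r-\lambda c$ exactly when it plays $1$ where $e_sP_W^\eta\psi>0$ and $0$ where $e_sP_W^\eta\psi<0$. This quantity always vanishes for $s=1$ and $\eta\ge1$. Let $B_-$ and $B_+$ be the costs of the optimal profiles that play $0$ and $1$, respectively, at all its zeros.

Choose base data with $\bar c=\one$, $\pi\bar r>0$ and no other zeros. This excludes only countably many hyperplanes of $\bar r$, since $e_sP_W^\eta\ne\pi$ for all other $(s,\eta)$. At the base data, $B_+-B_-=\beta/4$. Both $B_+$ and $B_-$ are continuous there: the zeros with $s=1$ persist, each nonzero sign is locally constant, and the frequencies are summable. So $B_-<B<B_+$ on a nonempty open set of data near the base data. On this set $B$ is strictly feasible, and a mixture of the two profiles shows that $\lambda$ is a multiplier.

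Shrinking the set, we may assume $e_2P_W\psi\ne0$. Then, for $\eta\ge1$,
\[
e_2P_W^\eta\psi=C|\zeta|^\eta\cos(\eta\vartheta+\varphi),\qquad C\ne0 .
\]
This takes both signs along every arithmetic progression. No optimal plan from $e_2$ is eventually periodic, and Lemma~\ref{lem_fsc} applies. \eop

\section{Conclusion}

For almost every IOMDP with fewer constraints than states, the finite theory survives outside a set of budgets of codimension at least one. The value is locally affine, an LP with at most $n+J$ variables is exact, and finite memory is optimal. Positivity of the transitions alone guarantees neither flatness nor finite memory. The value can be a parabola, and a constraint can force infinite memory on an open set of objectives.

\section{Future Work}

Our proof gives no bound on the periods of the optimal plans, and a tail bound for randomly perturbed data would be useful for algorithms. We do not know whether the dimension bound on $Z$ holds typically when both $J\ge n$ and $m\ge3$. We also do not know whether Theorem~\ref{thm_main} holds for every fixed $\rho$.

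\section{Appendix}

\textbf{Proof of Lemma~\ref{lem_red}:} Define
\begin{align*}
(Th)(s)&=v_{r+\rho Ph}(e_s)\\
&=\max_u\Big(\ip{y(e_s,u)}r+\sum_jq(j|s,u)h(j)\Big).
\end{align*}
Since $q\ge p_{\min}$, the map $T$ contracts the span seminorm by the factor $1-p_{\min}$. So there is a unique $h$ with $h(1)=0$ for which $Th-h$ is constant, and $h$ is continuous in the data. These conditions say exactly that $f=r+\rho Ph$ has $h_f=h$. This proves (i).

We have $v_f(e_s)=h(s)+g(r)/\rho$. Averaging against $\nu^\sigma$ gives
\[
g(r)-\ip{x^\sigma}r=\rho\sum_s\nu^\sigma(s)\big(v_f(e_s)-\ip{y(e_s,\sigma_s)}f\big),
\]
and (ii) follows because $\nu^\sigma>0$.

Given $b_t=b$ and $a_t=a$, the mean of $v_f(b_{t+1})$ is $\beta v_f(bP_a)+\rho\,bP_ah+g(r)$. Hence
\[
b\,r(\cdot,a)=g(r)-\Delta_f(b,a)+v_f(b)-\E[v_f(b_{t+1})\mid b,a].
\]
Summing over $t$ gives (iii). By (iii), every limit point $x$ of the expected frequencies of a policy satisfies $\ip xr\le g(r)$ for all $r$, and so lies in $\X$. Conversely, each point of $\X$ is attained by a policy built from \eqref{eq_flow}. This proves (iv). \eop

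\medskip
\textbf{Proof of Lemma~\ref{lem_fsc}:} By \eqref{eq_dual} and Lemma~\ref{lem_red}(iii), an optimal policy has long-run average gap zero. Under a finite-state controller, the triples (memory, state, observation) form a finite Markov chain. Take a recurrent class that is reached with positive probability. By A.2 it contains a triple in which $s$ is observed.

For each pair of a memory and an observation, fix one output of positive probability. Starting from that triple and receiving only erasures, these outputs generate an eventually periodic plan $u$. Each prefix of $u$ follows an observation of $s$ with positive long-run frequency. So all gaps along $u$ vanish, and $u\in\Opt_f(e_s)$. \eop

\medskip
\textbf{Proof of Lemma~\ref{lem_finite}:} The relation $u\in\Opt_f(b)$ is closed in $(\theta,b,u)$, and beliefs and plans range over compact sets. This gives (i).

Suppose that for every $\ell$ some $w\in L_\ell$ has two extensions in $L_{\ell+1}$. Then there are beliefs $b,b'$ and plans $u\in\Opt_f(bP_w)$ and $u'\in\Opt_f(b'P_w)$ with $u_0\ne u_0'$. Along a subsequence, the plans converge and the words $w$, aligned at their right ends, converge to an infinite past $p$. Both $bP_w$ and $b'P_w$ tend to $b_p$. The limit is a tie with an infinite past.

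Under the hypothesis of (ii), there is therefore a $k$ such that each word of $L_k$ has exactly one extension. A plan whose $(k+1)$-blocks are all admissible is then determined by its first $k$ letters, and so it belongs to $U(\theta)$. Thus $U(\theta)$ is finite. As it is closed under the shift, its plans are eventually periodic. Part (i) with $\ell=k+1$ gives $U(\theta')\subseteq U(\theta)$. \eop

\medskip
\textbf{Proof of Theorem~\ref{thm_ties}:} Write $\alpha=(P,\beta)$ and $D=nm$. For a fork $\xi=(p,u,u')$ put
\[
d_\xi(\alpha)=y(b_p,u)-y(b_p,u')\in\R^D .
\]
A tie satisfies $\ip{d_\xi}f=0$.

The \emph{$\ell$-truncation} of $\xi$ consists of the last $\ell$ letters of $p$ and the first $\ell$ letters of $u$ and of $u'$. A \emph{cell} is a set of forks obtained by prescribing $u_0$, $u_0'$ and a finite suffix of $p$. Cells are compact, and there are countably many. A \emph{frame} is a product ${\cal C}_0\times\dots\times{\cal C}_J$ of cells all of whose members are independent lists. Every independent list lies in a frame, because distinct pasts are separated by finite suffixes.

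Steps 1--3 show that any one list of truncated ties occurs for exponentially few models. Step 4 shows that a bad model has nearly as many such lists as its entropy permits. Step 5 compares the two counts.

\smallskip
\textit{Step 1: Gram determinants do not vanish identically.}
Let $\Omega$ be the set of $(P,\beta)$ such that $|\beta|<1$ and each $P_a$ is a real matrix with unit row sums that acts on zero-sum row vectors with $\ell^1$ operator norm less than one. Negative entries are allowed. The set $\Omega$ is convex, is open in its affine hull, and contains all our models.

Give complex vectors the norm $\max_\varphi\|\operatorname{Re}(e^{i\varphi}v)\|_1$, for which real matrices keep their operator norms. On a small complex neighborhood of any point of $\Omega$, the maps $b\mapsto bP_a$ are then uniform contractions of $\{b:b\one=1\}$. So $d_\xi$ is a limit there, uniformly in $\xi$ and $\alpha$, of polynomials that depend only on the truncations of $\xi$. By Cauchy's estimates, $d_\xi$ is real analytic on $\Omega$ and each of its derivatives is jointly continuous in $(\xi,\alpha)$.

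Let $\Gamma$ be the Gram determinant of $d_{\xi_0},\dots,d_{\xi_J}$ for an independent list. We claim that $\Gamma\not\equiv0$ on $\Omega$. At $\beta=0$,
\[
d_\xi=b_p\otimes(e_{u_0}-e_{u_0'}).
\]
The list has at most $J+1\le n$ distinct pasts. So it suffices to find $P$ for which their beliefs are linearly independent.

Assign distinct real numbers $z_\iota$ to the letters $\iota\in\s\sqcup\A$. Let $\Lambda(z)\in\R^n$ be the row of Lagrange basis polynomials for the nodes $(z_s)_{s\in\s}$. Then $\Lambda(z)\one=1$ and $\Lambda(z_s)=e_s$. Let row $s$ of $P_a$ be $\Lambda(tz_s+(1-t)z_a)$. At $t=0$ all rows of $P_a$ agree, so $(P,0)\in\Omega$ for small $t>0$. Moreover
\[
\Lambda(z)P_a=\Lambda\big(tz+(1-t)z_a\big),
\]
since both sides have degree less than $n$ in $z$ and agree at the nodes. For finite and infinite pasts alike, it follows that
\[
b_p=\Lambda\Big((1-t)\sum_{k\ge1}t^{k-1}z_{p_{-k}}\Big).
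\]
Distinct pasts give distinct power series, so the arguments of $\Lambda$ are distinct for small $t>0$. The values of $\Lambda$ at up to $n$ distinct points are linearly independent, by polynomial interpolation. This proves the claim.

\smallskip
\textit{Step 2: A uniform sublevel estimate.}
Fix a frame and a compact set ${\cal K}$ of parameters $\alpha$ with $P$ positive and $0<\beta<1$. We claim that there are $C,\kappa_0>0$ such that, for every list in the frame and all $\delta>0$,
\begin{equation}\label{eq_sub}
\operatorname{Leb}\{\alpha\in{\cal K}:\Gamma(\alpha)\le\delta\}\le C\delta^{\kappa_0}.
\end{equation}
We use the following standard bound (see \cite{ccw}). If $k\ge1$ and $|G^{(k)}|\ge\epsilon$ on an interval, then $\{|G|\le\delta\}$ has length at most $C_k(\delta/\epsilon)^{1/k}$ in that interval.

For a given list and a given point of ${\cal K}$, Step 1 provides a nonzero directional derivative of $\Gamma$ of some order $k\ge0$. It stays bounded away from zero on a ball around the point, for all nearby lists. If $k=0$, the sublevel set misses the ball for small $\delta$. If $k\ge1$, apply the bound on each line in that direction and integrate. Finitely many such neighborhoods cover the product of the frame and ${\cal K}$, which gives \eqref{eq_sub}.

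\smallskip
\textit{Step 3: Each truncated list is rare.}
Fix also a bound $M_0$ on $\|f\|$ and $\|\lambda\|$. Let $Q$ be a list of $J+1$ truncations of length $\ell$. Consider all pairs $(\alpha,\Psi(f)+\lambda\cdot c)$ within these bounds such that $(\alpha,f)$ has a list of ties in the frame with truncations $Q$. We claim that they lie in a compact set $E_Q$ with
\begin{equation}\label{eq_rare}
\operatorname{Leb}(E_Q)\le Ce^{-\kappa\ell},
\end{equation}
where $C,\kappa>0$ do not depend on $\ell$ or $Q$.

Choose one list $(\xi_i)$ in the frame with truncations $Q$. If there is none, take $E_Q$ empty. On ${\cal K}$, forks with the same $\ell$-truncation have vectors $d_\xi$ within $O(\gamma^\ell)$ of each other, for a fixed $\gamma<1$. So every $f$ under consideration satisfies
\[
|\ip{d_{\xi_i}(\alpha)}f|\le\delta:=C'\gamma^\ell,\qquad i=0,\dots,J .
\]
Let $E_Q$ be the set of pairs $(\alpha,\Psi(f)+\lambda\cdot c)$ for which these inequalities and the fixed bounds hold.

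By \eqref{eq_sub}, the part of $E_Q$ with $\Gamma(\alpha)\le\delta$ has measure $O(\delta^{\kappa_0})$. Now fix $\alpha$ with $\Gamma(\alpha)>\delta$. The matrix with rows $d_{\xi_i}$ is bounded, so its least singular value is at least a constant times $\sqrt\delta$. Hence $f$ lies within $O(\sqrt\delta)$ of a subspace of dimension $D-J-1$. The pairs $(f,\lambda)$ are thus covered by $O(\delta^{-(D-1)/2})$ balls of radius $\sqrt\delta$. Their image under the Lipschitz map $\Psi(f)+\lambda\cdot c$ has measure $O(\sqrt\delta)$ in $\R^D$. Integrating over $\alpha$ gives \eqref{eq_rare}.

\smallskip
\textit{Step 4: Bad models have many ties.}
Call a cell \emph{rich} for $\theta$ if the ties of $\theta$ in it have at least $e^{3\chi(\theta)\ell-o(\ell)}$ distinct $\ell$-truncations. We claim that if $\theta$ has positive entropy, or has $J+1$ independent ties, then some frame consists of rich cells. When $\chi=0$, any frame containing the given ties will do.

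Let $\chi>0$. A subshift on a finite alphabet carries an ergodic invariant measure whose entropy equals its topological entropy \cite[Chapter~8]{walters}. Apply this to $U(\theta)$ and extend the measure to negative times. We obtain a stationary ergodic two-sided process with entropy rate $\chi$, all of whose blocks are admissible. Let $p$ be its past and $u$ its future. Let $u'$ be a conditionally independent copy of $u$ given $p$.

Almost surely $u\in\Opt_f(b_p)$. Indeed, the block on $[-\ell,\ell)$ begins an optimal plan from some belief $b$. So a plan beginning with $u_0\cdots u_{\ell-1}$ is optimal at $bP_{p_{-\ell}\cdots p_{-1}}$, and we let $\ell\to\infty$. The same holds for $u'$. Thus $(p,u,u')$ is a tie on the event $u_0\ne u_0'$. This event has positive probability, because the Shannon entropy $H(u_0\mid p)$ equals $\chi>0$.

The law of $p$ has no atoms. To see this, note that deleting the last letter of an atom gives an atom of at least the same mass. So an atom leads to a periodic orbit of positive mass, and ergodicity would give $\chi=0$.

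Consequently there are $J+1$ distinct words of a common length, each of which is a suffix of $p$ with positive probability on the event $u_0\ne u_0'$. Fixing a suitable pair $(u_0,u_0')$ for each word gives a frame whose cells all have positive probability.

Let one of these cells have probability $\pi_0>0$, and let its ties have $T_\ell$ truncations of length $\ell$. Let $Y_\ell$ be the $\ell$-truncation of $(p,u,u')$. Its past block has entropy at least $\chi\ell$. Given the whole past, its two future blocks are independent, and each has entropy $\chi\ell$. So $H(Y_\ell)\ge3\chi\ell$. Conditioning on membership of the cell gives
\[
H(Y_\ell)\le\log2+\pi_0\log T_\ell+3(1-\pi_0)\log|L_\ell| .
\]
Since $\log|L_\ell|=\chi\ell+o(\ell)$, we get $\log T_\ell\ge3\chi\ell-o(\ell)$. So the cell is rich.

\smallskip
\textit{Step 5: Double counting.}
There are countably many frames, and countably many choices of ${\cal K}$ and $M_0$ exhaust the parameters. Fix one of each. By Step 4 it suffices to show that the following set is null: the pairs $(\alpha,r)$ with $r=\Psi(f)+\lambda\cdot c$, within the fixed bounds, for some $f$ that makes all cells of the frame rich.

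Take $\kappa$ from \eqref{eq_rare} and put $\varepsilon=\kappa/(5J+5)$. For each such $\theta=(\alpha,f)$ there is a $k$ such that $W=L_k(\theta)$ satisfies
\[
\bar\chi:=k^{-1}\log|W|\le\chi(\theta)+\varepsilon .
\]
There are countably many pairs $(k,W)$, so we may fix this pair as well.

For $i\le\ell$, at most $m^ke^{\bar\chi\ell}$ action words of length $i$ have all their $k$-blocks in $W$. A truncated tie consists of three such words, with at most $n\ell+1$ choices for the initial run of states in its past. So all relevant lists $Q$ belong to one family of size at most
\[
e^{3(J+1)\bar\chi\ell+o(\ell)} .
\]
By richness, each pair $(\alpha,r)$ under consideration lies in at least $e^{(J+1)(3\bar\chi-4\varepsilon)\ell}$ of the corresponding sets $E_Q$, for all large $\ell$. By \eqref{eq_rare} and Markov's inequality, the set of points covered this many times has measure at most
\[
e^{(4(J+1)\varepsilon-\kappa)\ell+o(\ell)}=e^{-\kappa\ell/5+o(\ell)} .
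\]
These bounds are summable in $\ell$, and the Borel--Cantelli lemma completes the proof. \eop

\end{document}
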